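\documentclass{article}
\usepackage{fullpage,cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mcal}{\mathcal}
\newcommand{\scr}{\mathscr}
\newcommand{\bb}{\mathbb}
\newcommand{\mbf}{\mathbf}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Mr}{\mathbb{M}_{\mathbf{r}}^{tt}}
\newcommand{\rmin}{\underline{r}}
\newcommand{\Incoh}{\operatorname{Incoh}}
\newcommand{\Spiki}{\operatorname{Spiki}}
\newcommand{\ttsvd}{\operatorname{SVD}_{\mathbf{r}}^{tt}}

\begin{document}

\title{A Short Proof of Linear Convergence for Tensor-Train Completion\\ via Preconditioned Riemannian Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
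\maketitle

\begin{abstract}
Low-rank tensor completion is the task of reconstructing a tensor from a small sample of its entries. For the tensor train (TT) format, Bian, Cai, Zhang and Zhang introduced a preconditioned Riemannian gradient descent algorithm (PRGD) and proved that it converges linearly from a good initial point. This paper gives a short proof of their theorem from linear algebra and Bernstein's inequality. The preconditioner is separated from the sampling operator before anything is estimated, the retraction is treated as a sequence of matrix truncations, and the sampling error is bounded by one telescoping sum without case distinctions. The algorithm and its step size are unchanged. The proof also lowers the contraction factor from $0.3574$ to $0.09$, allows a larger initial error, and needs slightly fewer samples.
\end{abstract}

\noindent{\bf Key words.} Low-rank tensor completion, tensor train decomposition, preconditioned Riemannian gradient descent, linear convergence

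\medskip
\noindent{\bf AMS subject classifications.} 15A69 $\cdot$ 15A83 $\cdot$ 90C26

\section{Introduction}

Large multiway arrays in imaging and quantum physics can often be observed only in part, and low rank is the usual assumption under which the missing entries can be inferred. The tensor train (TT) format \cite{O11} suits tensors of high order, because its number of parameters is linear in the order. Given the entries of a tensor $\T^*$ of TT-rank $\mbf r$ on a sample $\Omega$, one solves
\begin{equation}\label{eq:model}
\min_{\T\in\bb R^{d_1\times\cdots\times d_m}}\ \frac12\big\langle \T-\T^*,\scr P_\Omega(\T-\T^*)\big\rangle
\quad\text{s.t.}\quad \operatorname{rank}_{tt}(\T)=\mbf r,
\end{equation}
where $\scr P_\Omega$ is the sampling operator.

The feasible set of \eqref{eq:model} is a manifold \cite{HRS12}, so Riemannian methods apply \cite{S16}. For Riemannian gradient descent (RGD), \cite{BZ23} proves linear convergence in a neighborhood of $\T^*$ that shrinks with the sampling ratio. With an additional trimming step, \cite{CLX22} obtains a neighborhood independent of that ratio. To accelerate RGD for matrices, \cite{BCZ24} weights the metric by the row and column norms of the gradient. The resulting preconditioned algorithm (PRGD) is extended to the Tucker format in \cite{ZBZC25} and to the TT format in \cite{BCZZ25}. The main theorem of \cite{BCZZ25} states that, from the initialization used in \cite{CLX22}, each step of PRGD multiplies the squared error by at most $0.3574$.

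The proof in \cite{BCZZ25} is carried out in the weighted metric. It constructs weighted orthogonal decompositions, bounds their cores, and expands the error into three terms, two of which require a nested case analysis. It also imports from \cite{CLX22} several concentration results, a curvature bound, a perturbation bound for TT-SVD, and the incoherence of the iterates. This paper shows that the weighted decompositions and the case analysis can be dropped, and that the facts still needed have short direct proofs.

The simplification rests on three observations.
\begin{itemize}
\item {\it The metric factors out.} The PRGD step is the ordinary Riemannian gradient multiplied by an operator on the tangent space that is within $0.2922$ of the identity (Proposition \ref{prop:metric}). No later estimate involves the weights.
\item {\it TT-SVD shrinks every slice.} TT-SVD is a sequence of truncated matrix SVDs, and a truncated SVD increases neither row norms nor column norms. Control of slices is all the incoherence that the later iterates need. In addition, one matrix identity gives both the retraction error and the curvature bound (Lemmas \ref{lem:curv} and \ref{lem:svd}).
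\item {\it One telescoping sum bounds the sampling error.} We hold one mode fixed and replace the other cores of the iterate by those of $\T^*$, one at a time. Every replacement obeys the same bound (Lemma \ref{lem:grad}).
\end{itemize}

The closest earlier argument is that of \cite{CLX22}. From it come trimming, the comparison of cores, and the use of the two sampling estimates in Lemma \ref{lem:sampling}, which correspond to its Lemma 13 and Corollary 12. Restricting a preconditioner to the tangent space is a standard construction, see \cite{KSV16}. The matrix curvature bound appears in \cite{WCCL16}, and TT versions appear in \cite{CLX22,BZ23}. We prove each of these ingredients in the form we need, and we assume no lemma of \cite{BCZZ25} or \cite{CLX22}.

Section \ref{sec:prelim} fixes the sampling model and recalls the TT format. Section \ref{sec:method} states the algorithm and removes the metric from its analysis. Section \ref{sec:main} contains the theorem and its proof, and Section \ref{sec:conclusion} concludes. Three lemmas are proved in the appendices.

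\medskip
{\bf Notations.} Tensors are calligraphic ($\T$), cores are capitals ($T_k$), operators are script ($\scr P$), and matrices and vectors are bold. We write $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The Kronecker, outer and entrywise products are $\otimes$, $\circ$ and $\odot$. Put $[d]=\{1,\dots,d\}$, $\bar d=\max_kd_k$, $d^*=d_1\cdots d_m$ and $r^*=r_1\cdots r_{m-1}$. The largest and smallest of $r_1,\dots,r_{m-1}$ are $\bar r$ and $\rmin$. Throughout, $m,\bar d\ge2$. A \emph{mode-$k$ slice} of a tensor is obtained by fixing its $k$-th index, and a \emph{fiber} by fixing all indices but one. The largest Frobenius norm of a slice of $\mcal G$ is $\|\mcal G\|_\vee$.

\section{Problem and Preliminaries}\label{sec:prelim}

{\bf Sampling.} As in the analyses of \cite{BCZZ25,CLX22}, the sample $\Omega=(\omega_1,\dots,\omega_n)$ consists of independent uniform indices in $[d_1]\times\cdots\times[d_m]$. The operator $\scr P_\Omega$ multiplies each entry by the number of times it was sampled. We set
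$$
p=n/d^*,\qquad \scr D=p^{-1}\scr P_\Omega-\scr I .
$$

{\bf TT format and TT-rank.} For cores $T_k\in\bb R^{r_{k-1}\times d_k\times r_k}$ with $r_0=r_m=1$, write $T_k(a)=T_k(:,a,:)$. Let $L(T_k)$ be $T_k$ reshaped to an $r_{k-1}d_k\times r_k$ matrix. The tensor $[T_1,\dots,T_m]$ has entries $T_1(x_1)\cdots T_m(x_m)$.

The \emph{separation} $\T^{\langle k\rangle}$ is the matrix with rows indexed by $(x_1,\dots,x_k)$ and columns by $(x_{k+1},\dots,x_m)$, in lexicographic order. The manifold $\Mr$ consists of the tensors with $\operatorname{rank}\T^{\langle k\rangle}=r_k$ for all $k\in[m-1]$. The largest and the smallest nonzero singular values among these $m-1$ matrices are $\overline\sigma(\T)$ and $\underline\sigma(\T)$. For the target, put $\underline\sigma=\underline\sigma(\T^*)$ and $\kappa_0=\overline\sigma(\T^*)/\underline\sigma$.

\medskip
{\bf Left-orthogonal cores.} Let $\T\in\Mr$. For $k\in[m-1]$, let the columns of $\mbf U_k$ and $\mbf V_k$ be any orthonormal bases of the column and row spaces of $\T^{\langle k\rangle}$. Put $\mbf U_0=\mbf V_m=1$, and let $\mbf U_m$ be the vectorization of $\T$. The range of $\mbf U_k$ lies in that of $\mbf U_{k-1}\otimes\mbf I_{d_k}$, so
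\begin{equation}\label{eq:cores}
L(T_k):=(\mbf U_{k-1}\otimes\mbf I_{d_k})^\top\mbf U_k
\quad\text{satisfies}\quad
\mbf U_k=(\mbf U_{k-1}\otimes\mbf I_{d_k})L(T_k),\qquad k\in[m].
\end{equation}
Hence $\T=[T_1,\dots,T_m]$. By \emph{the cores of $\T$} we always mean cores of this form. The norms $\|T_k(a)\|_F$ do not depend on the chosen bases. Objects attached to $\T^*$ carry a star.

\medskip
{\bf Spikiness and incoherence.} Following \cite{CLX22}, let $\Spiki(\T)=\sqrt{d^*}\,\|\T\|_\infty/\|\T\|_F$, which is at least $1$. The condition $\Incoh(\T)\le\sqrt\mu$ means that, for all $k\in[m-1]$, the squared row norms of $\mbf U_k$ are at most $\mu r_k/(d_1\cdots d_k)$ and those of $\mbf V_k$ are at most $\mu r_k/(d_{k+1}\cdots d_m)$.

\medskip
{\bf Tangent space.} Write $\T[X]_i=[T_1,\dots,T_{i-1},X,T_{i+1},\dots,T_m]$. Its $i$-th separation is $(\mbf U_{i-1}\otimes\mbf I_{d_i})L(X)\,\mbf U_i^\top\T^{\langle i\rangle}$ for $i<m$, and $(\mbf U_{m-1}\otimes\mbf I_{d_m})L(X)$ for $i=m$. Therefore
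\begin{equation}\label{eq:onecore}
\min\{1,\underline\sigma(\T)\}\,\|X\|_F\le\|\T[X]_i\|_F\le\max\{1,\overline\sigma(\T)\}\,\|X\|_F .
\end{equation}
As $X$ varies, these tensors form a subspace $\bb S_i$, and the columns of $\mbf U_{i-1}\otimes\mbf I_{d_i}\otimes\mbf V_i$ are an orthonormal basis of it. The tangent space of $\Mr$ at $\T$ is $\bb T=\bb S_1+\dots+\bb S_m$ \cite{HRS12}.

For $k\in[m-1]$, let $\scr L_k$ multiply the $k$-th separation by $\mbf U_k\mbf U_k^\top$ on the left, and let $\scr R_k$ multiply it by $\mbf V_k\mbf V_k^\top$ on the right. Put $\scr L_0=\scr R_m=\scr I$ and $\scr L_m=0$. The orthogonal projection onto $\bb T$ is \cite{LOV15}
\begin{equation}\label{eq:proj}
\scr P_{\bb T}=\sum_{i=1}^m(\scr L_{i-1}-\scr L_i)\scr R_i .
\end{equation}
Indeed, the ranges of the $\scr L_k$ decrease, those of the $\scr R_k$ increase, and $\scr R_i$ commutes with $\scr L_{i-1}$ and $\scr L_i$. So the summands are orthogonal projections with mutually orthogonal ranges. The $i$-th range lies in $\bb S_i=\operatorname{range}(\scr L_{i-1}\scr R_i)$. Its complement in $\bb S_i$ is $\operatorname{range}(\scr L_i\scr R_i)$, which lies in $\bb S_{i+1}$ for $i<m$ and is zero for $i=m$.

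\medskip
{\bf TT-SVD.} The algorithm of \cite{O11} can be written as follows. Set $\mcal X_0=\mcal X$, and for $k\in[m-1]$ let
\begin{equation}\label{eq:ttsvd}
\mcal X_k^{\langle k\rangle}=\text{the rank-$r_k$ truncated SVD of }\mcal X_{k-1}^{\langle k\rangle}.
\end{equation}
The output $\ttsvd(\mcal X)=\mcal X_{m-1}$ has TT-rank at most $\mbf r$. The usual implementation takes the SVD of $\mbf O^\top\mcal X^{\langle k\rangle}$ instead, where $\mbf O$ is the Kronecker product of the previously retained left singular vectors with $\mbf I_{d_k}$. The result is the same, since $\mbf O$ has orthonormal columns and $\mcal X_{k-1}^{\langle k\rangle}=\mbf O\mbf O^\top\mcal X^{\langle k\rangle}$.

\section{Methodology}\label{sec:method}

\subsection{Preconditioned Riemannian Gradient Descent}

We recall the algorithm of \cite{BCZZ25}. Let $\T_l\in\Mr$ have tangent space $\bb T_l$ and gradient $\mcal G_l=\scr P_\Omega(\T_l-\T^*)$. Let $g_{l,k}(a)$ be the Frobenius norm of the $a$-th mode-$k$ slice of $\mcal G_l$. For a parameter $\epsilon_l$, the weight operator is
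$$
(\scr W_l\mcal X)(x_1,\dots,x_m)=\mcal X(x_1,\dots,x_m)\prod_{k=1}^m\big(\epsilon_l+g_{l,k}(x_k)^2\big)^{\frac1{2m}} .
$$
Let $\widetilde{\scr P}_{\bb T_l}$ be the orthogonal projection onto $\bb T_l$ for the inner product $\langle\scr W_l\,\cdot,\cdot\rangle$. Given a spikiness parameter $\nu$ and a step size $\alpha_l$, one iteration of PRGD is
\begin{equation}\label{eq:prgd}
\mcal W_l=\T_l-\alpha_l\widetilde{\scr P}_{\bb T_l}\scr W_l^{-1}\mcal G_l,\qquad
\xi_l=\frac{10\,\nu\|\mcal W_l\|_F}{9\sqrt{d^*}},\qquad
\T_{l+1}=\ttsvd\big(\operatorname{Trim}_{\xi_l}(\mcal W_l)\big).
\end{equation}
Here $\operatorname{Trim}_\xi$ moves each entry to the nearest point of $[-\xi,\xi]$. If $\mcal G_l=0$, it is understood that $\mcal W_l=\T_l$. We use
\begin{equation}\label{eq:param}
\epsilon_l\ge\|\mcal G_l\|_\vee^2,\qquad \alpha_l=1.001\,\epsilon_l^{1/2}p^{-1}.
\end{equation}
This is the step size of \cite{BCZZ25}, whose proof fixes $\epsilon_l=\|\mcal G_l\|_\vee^2$ in its Appendix B.2.

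\subsection{The Preconditioner on the Tangent Space}

The next proposition is our only use of the weights. The projection $\scr P_{\bb T_l}$ and all norms are the Euclidean ones.

\begin{proposition}\label{prop:metric}
Under \eqref{eq:param} there is a linear map $\scr B_l:\bb T_l\to\bb T_l$ such that
$$
\mcal W_l=\T_l-\scr B_l\scr P_{\bb T_l}(p^{-1}\mcal G_l),\qquad \|\scr B_l\|\le1.001,\qquad\|\scr I-\scr B_l\|\le0.2922 .
$$
\end{proposition}

\begin{proof}
If $\mcal G_l=0$, take $\scr B_l=\scr I$. Otherwise, $\scr W_l$ is diagonal with entries in $[\epsilon_l^{1/2},(2\epsilon_l)^{1/2}]$. The restriction $\scr A$ of $\scr P_{\bb T_l}\scr W_l$ to $\bb T_l$ is therefore self-adjoint with spectrum in the same interval. By definition, $\mcal Y=\widetilde{\scr P}_{\bb T_l}\scr W_l^{-1}\mcal G_l$ is the element of $\bb T_l$ with $\langle\scr W_l\mcal Y,\mcal Z\rangle=\langle\mcal G_l,\mcal Z\rangle$ for all $\mcal Z\in\bb T_l$. That is, $\scr A\mcal Y=\scr P_{\bb T_l}\mcal G_l$. Take $\scr B_l=1.001\,\epsilon_l^{1/2}\scr A^{-1}$. Its spectrum lies in $[1.001/\sqrt2,\,1.001]\subset[0.7078,\,1.001]$.
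\end{proof}

\section{Recovery Guarantee}\label{sec:main}

We state the theorem, check that it contains the theorem of \cite{BCZZ25}, and then derive it from four lemmas.

\begin{theorem}\label{thm:main}
Let $\T^*\in\Mr$ satisfy $\Spiki(\T^*)\le\nu$. Let $\mu\ge4\kappa_0^2\nu^2$ and $K=\kappa_0^3\,\mu^{m/2}\,r^*\sqrt{\rmin}$. There is a constant $C_m$, depending only on $m$, such that if
\begin{equation}\label{eq:n}
n\ge C_mK^2\,\bar d\,\log^{m+1}(\bar d)+C_mK\sqrt{d^*}\,\log^{\frac m2+1}(\bar d),
\end{equation}
then the following holds with probability at least $1-\bar d^{-m}$. For every $\T_0\in\Mr$ with
$$
\|\T_0-\T^*\|_F\le\frac{\underline\sigma}{20\sqrt m}\qquad\text{and}\qquad\Incoh(\T_0)\le\sqrt\mu,
$$
the iterates \eqref{eq:prgd} with parameters \eqref{eq:param} stay in $\Mr$ and satisfy
$$
\|\T_l-\T^*\|_F^2\le0.09\,\|\T_{l-1}-\T^*\|_F^2,\qquad l=1,2,\dots
$$
\end{theorem}

\begin{remark}[Comparison with Theorem 4.1 of \cite{BCZZ25}]
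That theorem assumes $\Spiki(\T^*)\le\nu$, $\Incoh(\T_0)\le2\kappa_0^2\nu$, $\|\T_0-\T^*\|_F\le\underline\sigma/(Cm\kappa_0\bar r^{1/2})$ for a large absolute constant $C$, and
$$
\begin{aligned}
n\ge{}& C_m\rho_l^{2m+6}\,\bar d\log^{2m+4}(\bar d)\,\kappa_0^8\mu^m(r^*)^2r_{m-1}^2\sum_{i=1}^{m-1}r_i^{-1}\\
&+C_m\rho_l^{m+3}\sqrt{d^*}\log^{m+2}(\bar d)\,\kappa_0^4\mu^{\frac m2}r^*r_{m-1}\sum_{i=1}^{m-1}r_i^{-\frac12}.
\end{aligned}
$$
The symbols $\rho_l$ and $\mu$ take their meaning from its proof: $\rho_l=(1+\|\mcal G_l\|_\vee^2/\epsilon_l)^{1/2}\ge1$, and $\sqrt\mu=2\kappa_0^2\nu$ is the incoherence bound for the iterates. Its conclusion is the factor $0.3574$, with probability at least $1-(m+4)\bar d^{-m}$.

These hypotheses imply ours. We have $\mu=4\kappa_0^4\nu^2\ge4\kappa_0^2\nu^2$, and our bound on the initial error holds once $C\ge20$. The terms $i=m-1$ of the two sums already give \eqref{eq:n}, after adjusting $C_m$, because $r_{m-1}\ge\rmin$. So Theorem \ref{thm:main} contains that theorem. Our event does not involve $\T_0$, so the initial point may depend on $\Omega$.
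\end{remark}

\subsection{Key Lemmas}

Multiplying $\T^*$ and $\T_0$ by $t>0$, and each $\epsilon_l$ by $t^2$, multiplies all iterates by $t$. \emph{For the rest of the paper we therefore assume $\underline\sigma=1$}, together with the hypotheses of Theorem \ref{thm:main}. Summing squared singular values, and then using spikiness, gives
\begin{equation}\label{eq:target}
\sqrt{\bar r}\le\|\T^*\|_F\le\kappa_0\sqrt{\rmin},\qquad
\|\T^*\|_\infty\le\frac{\nu\|\T^*\|_F}{\sqrt{d^*}}\le\frac12\sqrt{\frac{\mu\rmin}{d^*}} .
\end{equation}
Put $c_k=\sqrt{r_k}$ for $k<m$ and $c_m=2\kappa_0\sqrt{\rmin}$, so that $\sqrt{\rmin}\le c_k\le c_m$ for all $k$. Put also $\delta=1/(20\sqrt m)$. If $\T\in\Mr$ and $\|\T-\T^*\|_F\le\delta$, then Weyl's inequality, \eqref{eq:cores} and \eqref{eq:target} give
\begin{equation}\label{eq:near}
\underline\sigma(\T)\ge\tfrac23,\qquad\overline\sigma(\T)\le2\kappa_0,\qquad\|T_k\|_F=\|\mbf U_k\|_F\le c_k\quad(k\in[m]).
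\end{equation}
The induction will maintain the following property.

\begin{definition}
A tensor $\T\in\Mr$ is \emph{admissible} if $\|\T-\T^*\|_F\le\delta$ and its cores satisfy $\|T_k(a)\|_F\le c_k\sqrt{\mu/d_k}$ for all $k\in[m]$ and $a\in[d_k]$.
\end{definition}

The first criterion below is a variant of Lemma 14 in \cite{CLX22}. It is used only for $\T_0$.

\begin{lemma}\label{lem:adm}
Let $\T\in\Mr$ and $\|\T-\T^*\|_F\le\delta$. Each of the following implies that $\T$ is admissible:
\begin{itemize}
\item[(a)] $\Incoh(\T)\le\sqrt\mu$;
\item[(b)] for every $k$, each mode-$k$ slice of $\T$ has Frobenius norm at most $\frac23\sqrt{\mu\rmin/d_k}$.
\end{itemize}
In particular, $\T^*$ is admissible, by (b) and \eqref{eq:target}.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:cores}, the rows of $\mbf U_k$ with $x_k=a$ form the matrix $\mbf U_{k-1}T_k(a)$, whose Frobenius norm is $\|T_k(a)\|_F$. For $k<m$, summing over these $d_1\cdots d_{k-1}$ rows gives $\|T_k(a)\|_F^2\le\mu r_k/d_k$. For $k=m$, this matrix is a mode-$m$ slice of $\T$. Choose $i$ with $r_i=\rmin$. The slice consists of $d_{i+1}\cdots d_{m-1}$ columns of $\T^{\langle i\rangle}$, each of squared norm at most $(2\kappa_0)^2\mu\rmin/(d_{i+1}\cdots d_m)$. So $\|T_m(a)\|_F^2\le c_m^2\mu/d_m$.

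(b) Let $X$ equal $T_k$ where the middle index is $a$, and zero elsewhere. Then $\T[X]_k$ is the $a$-th mode-$k$ slice of $\T$, padded with zeros. By \eqref{eq:onecore} and \eqref{eq:near}, $\|T_k(a)\|_F\le\frac32\|\T[X]_k\|_F\le\sqrt{\mu\rmin/d_k}$.
\end{proof}

The next two lemmas are deterministic and are proved in Appendix \ref{app:A}. The last one is proved in Appendix \ref{app:B}.

\begin{lemma}\label{lem:curv}
If $\T\in\Mr$ has tangent space $\bb T$, then $\|(\scr I-\scr P_{\bb T})(\T-\T^*)\|_F^2\le m\|\T-\T^*\|_F^4$.
\end{lemma}

\begin{lemma}\label{lem:svd}
Passing from $\mcal X$ to $\ttsvd(\mcal X)$ does not increase the Frobenius norm of any slice. Moreover, if $4m\|\mcal X-\T^*\|_F^2<1$, then
$$
\|\ttsvd(\mcal X)-\T^*\|_F^2\le\frac{\|\mcal X-\T^*\|_F^2}{1-4m\|\mcal X-\T^*\|_F^2}.
$$
\end{lemma}

\begin{lemma}\label{lem:grad}
With probability at least $1-\bar d^{-m}$, every admissible $\T$, with tangent space $\bb T$, satisfies
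$$
\|\scr P_{\bb T}\scr D(\T-\T^*)\|_F\le0.001\,\|\T-\T^*\|_F .
$$
\end{lemma}

\subsection{Proof of Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the event of Lemma \ref{lem:grad}. By Lemma \ref{lem:adm}(a), $\T_0$ is admissible. Suppose that $\T_l$ is admissible, and put $\mcal E=\T_l-\T^*$ and $e=\|\mcal E\|_F$, so that $me^2\le0.0025$. We show that the error contracts and that $\T_{l+1}$ is admissible.

{\it Gradient step.} Since $p^{-1}\mcal G_l=\mcal E+\scr D\mcal E$, Proposition \ref{prop:metric} gives
$$
\mcal W_l-\T^*=(\scr I-\scr P_{\bb T_l})\mcal E+(\scr I-\scr B_l)\scr P_{\bb T_l}\mcal E-\scr B_l\scr P_{\bb T_l}\scr D\mcal E .
$$
The first term is orthogonal to $\bb T_l$, and the other two lie in $\bb T_l$. By Lemmas \ref{lem:curv} and \ref{lem:grad},
$$
\|\mcal W_l-\T^*\|_F^2\le me^4+(0.2922+0.001001)^2e^2\le0.089\,e^2 .
$$

{\it Trimming.} Since $\|\T^*\|_F\ge1$, it follows that $0.9\|\T^*\|_F\le\|\mcal W_l\|_F\le1.1\|\T^*\|_F$. With \eqref{eq:target}, this yields
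$$
\|\T^*\|_\infty\le\xi_l\le\tfrac23\sqrt{\mu\rmin/d^*}.
$$
Let $\mcal X=\operatorname{Trim}_{\xi_l}(\mcal W_l)$. By the lower bound on $\xi_l$, trimming moves no entry away from that of $\T^*$, so $\|\mcal X-\T^*\|_F^2\le0.089\,e^2$. By the upper bound, each mode-$k$ slice of $\mcal X$ has norm at most $\frac23\sqrt{\mu\rmin/d_k}$.

{\it Retraction.} By Lemma \ref{lem:svd}, the slices of $\T_{l+1}=\ttsvd(\mcal X)$ obey the same bound, and
$$
\|\T_{l+1}-\T^*\|_F^2\le\frac{0.089\,e^2}{1-0.00089}\le0.09\,e^2 .
$$
The TT-rank of $\T_{l+1}$ is at most $\mbf r$. It equals $\mbf r$ by Weyl's inequality, because $\|\T_{l+1}-\T^*\|_F<1=\underline\sigma$. By Lemma \ref{lem:adm}(b), $\T_{l+1}$ is admissible.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have proved the recovery guarantee of \cite{BCZZ25} for PRGD, including the trimming step, by working in the Euclidean metric throughout. The proof uses only that the spectrum of $\scr W_l$ lies in $[\epsilon_l^{1/2},(2\epsilon_l)^{1/2}]$. It therefore applies to every self-adjoint preconditioner with this property, whatever its structure and its dependence on the sample. Like the original theorem, it does not explain why PRGD is faster than RGD in experiments.

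\appendix

\section{Proofs of Lemma \ref{lem:curv} and Lemma \ref{lem:svd}}\label{app:A}

Both proofs use one inequality. Let $\mbf M^*$ be a separation of $\T^*$, so that its pseudoinverse satisfies $\|(\mbf M^*)^\dagger\|\le1$. Let $\mbf H=\mbf M^*+\mbf E$, and let $\mbf P,\mbf Q$ be orthogonal projections with $\mbf P\mbf H=\mbf H=\mbf H\mbf Q$. Then $(\mbf I-\mbf P)\mbf M^*=-(\mbf I-\mbf P)\mbf E$ and $\mbf M^*(\mbf I-\mbf Q)=-\mbf E(\mbf I-\mbf Q)$. Since $\mbf M^*=\mbf M^*(\mbf M^*)^\dagger\mbf M^*$, we get
\begin{equation}\label{eq:matrix}
\|(\mbf I-\mbf P)\mbf E(\mbf I-\mbf Q)\|_F=\|(\mbf I-\mbf P)\mbf E(\mbf M^*)^\dagger\mbf E(\mbf I-\mbf Q)\|_F\le\|\mbf E\|_F^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:curv}]
By \eqref{eq:proj},
$$
\scr I-\scr P_{\bb T}=\sum_{i<m}(\scr L_{i-1}-\scr L_i)(\scr I-\scr R_i)=\sum_{i<m}\scr L_{i-1}(\scr I-\scr L_i)(\scr I-\scr R_i).
$$
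Apply this to $\T-\T^*$. The resulting terms are mutually orthogonal. By \eqref{eq:matrix} with $\mbf H=\T^{\langle i\rangle}$, each has norm at most $\|\T-\T^*\|_F^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:svd}]
Consider step $k$ of \eqref{eq:ttsvd}, and write $\mbf M=\mcal X_{k-1}^{\langle k\rangle}$, $\mbf H=\mcal X_k^{\langle k\rangle}$ and $\mbf M^*=(\T^*)^{\langle k\rangle}$. Let $\mbf P$ and $\mbf Q$ project onto the retained left and right singular vectors of $\mbf M$. Since $\mbf H=\mbf P\mbf M$, no column norm increases. Since $\mbf H=\mbf M\mbf Q$, no row norm increases. Every slice is a set of rows or a set of columns, which proves the first claim.

Put $e_k=\|\mcal X_k-\T^*\|_F$. As $\mbf H$ is a best rank-$r_k$ approximation of $\mbf M$, we have $\|\mbf H-\mbf M\|_F\le e_{k-1}$, and so $e_k\le2e_{k-1}$. The map $\Pi(\mbf Y)=\mbf Y-(\mbf I-\mbf P)\mbf Y(\mbf I-\mbf Q)$ is an orthogonal projection with $\Pi(\mbf M)=\Pi(\mbf H)$. Hence \eqref{eq:matrix} gives
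$$
e_{k-1}^2\ge\|\Pi(\mbf M-\mbf M^*)\|_F^2=\|\Pi(\mbf H-\mbf M^*)\|_F^2\ge e_k^2-e_k^4\ge e_k^2-4e_{k-1}^2e_k^2 .
$$
We may assume $e_{m-1}>0$, in which case all $e_k$ are positive. Dividing by $e_{k-1}^2e_k^2$ gives $e_k^{-2}\ge e_{k-1}^{-2}-4$. Thus $e_{m-1}^{-2}\ge e_0^{-2}-4m$, which is the second claim.
\end{proof}

\section{Estimation of the Sampling Error}\label{app:B}

Put $\tau=5m\log\bar d$ and
$$
\lambda=4(1+\log\bar d)^{m/2}\Big(\sqrt{\bar d\tau/n}+\sqrt{d^*}\,\tau/n\Big).
$$
We choose $C_m$ in \eqref{eq:n} large enough that
\begin{equation}\label{eq:lambda}
\lambda K\le10^{-5}m^{-3/2}.
\end{equation}
The sample enters only through the following lemma, which is proved in Section \ref{app:B2}.

\begin{lemma}\label{lem:sampling}
With probability at least $1-\bar d^{-m}$, both of the following hold.
\begin{itemize}
\item[(a)] For all $\mcal A=[A_1,\dots,A_m]$ and $\mcal B=[B_1,\dots,B_m]$, with arbitrary cores,
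$$
|\langle\scr D\mcal A,\mcal B\rangle|\le\lambda\prod_{k=1}^m\Big(d_k\sum_{a\in[d_k]}\|A_k(a)\|_F^2\,\|B_k(a)\|_F^2\Big)^{1/2}.
$$
\item[(b)] For all $i\in[m]$ and $\mcal A,\mcal B\in\bb S_i^*$, we have $|\langle\scr D\mcal A,\mcal B\rangle|\le\lambda\mu\rmin\,\|\mcal A\|_F\|\mcal B\|_F$.
\end{itemize}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:grad}}

We work on the event of Lemma \ref{lem:sampling}. Let $\T$ be admissible and put $e=\|\T-\T^*\|_F$.

{\it Aligning the cores.} For $k\in[m-1]$, use the Procrustes rotation of $\mbf U_k$, which makes $\mbf U_k^\top\mbf U_k^*$ symmetric with eigenvalues $\gamma_t\in[0,1]$. Then
$$
\tfrac12\|\mbf U_k-\mbf U_k^*\|_F^2=\sum_t(1-\gamma_t)\le\sum_t(1-\gamma_t^2)=\|(\mbf I-\mbf U_k\mbf U_k^\top)\mbf U_k^*\|_F^2\le\|(\scr I-\scr L_k)\T^*\|_F^2\le e^2,
$$
where the last two steps use $\underline\sigma=1$ and $\scr L_k\T=\T$. The bound $\|\mbf U_k-\mbf U_k^*\|_F\le\sqrt2\,e$ also holds trivially for $k=0$ and $k=m$. Hence \eqref{eq:cores} and \eqref{eq:near} give
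\begin{equation}\label{eq:align}
\|T_k-T_k^*\|_F\le\|\mbf U_{k-1}-\mbf U_{k-1}^*\|\,\|\mbf U_k\|_F+\|\mbf U_k-\mbf U_k^*\|_F\le3c_ke,\qquad k\in[m].
\end{equation}

{\it Replacing the cores.} Fix $i\in[m]$ and a tensor $\T[X]_i\in\bb S_i$ of unit norm. By \eqref{eq:onecore} and \eqref{eq:near}, $\|X\|_F\le\frac32$. We bound
$$
I=\big\langle\scr D\T,\ \T[X]_i\big\rangle-\big\langle\scr D\T^*,\ \T[X]_i\big\rangle .
$$
Each core $T_j$ with $j\ne i$ occurs three times in this expression. Replace these $3(m-1)$ occurrences by $T_j^*$, one at a time.

By multilinearity, each replacement changes the value by $\pm\langle\scr D\mcal A,\mcal B\rangle$, where the $2m$ cores of $\mcal A$ and $\mcal B$ are as follows: one in mode $j$ is $T_j-T_j^*$, one in mode $i$ is $X$, and all others are cores of $\T$ or $\T^*$. Because $j\neq i$, in every mode $k$ at least one of the two cores is $T_k$ or $T_k^*$. Both $\T$ and $\T^*$ are admissible, so the $k$-th factor in Lemma \ref{lem:sampling}(a) is at most $\sqrt\mu\,c_k$ times the Frobenius norm of the other core. That norm is at most $3c_je$ in mode $j$, at most $\frac32$ in mode $i$, and at most $c_k$ elsewhere. Since $\prod_kc_k^2=4\kappa_0^2r^*\rmin$ and $c_i\ge\sqrt{\rmin}$, each change is at most
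$$
\lambda\,\mu^{m/2}\Big(\prod_{k=1}^mc_k^2\Big)\cdot3e\cdot\frac{3}{2c_i}\le18\lambda Ke .
$$

After all replacements, the expression equals $\langle\scr D(\T^*[T_i-T_i^*]_i),\,\T^*[X]_i\rangle$. Both $\T^*[T_i-T_i^*]_i$ and $\T^*[X]_i$ lie in $\bb S_i^*$. By Lemma \ref{lem:sampling}(b), \eqref{eq:onecore} and \eqref{eq:align}, its absolute value is at most
$$
\lambda\mu\rmin\cdot3\kappa_0c_ie\cdot\tfrac32\kappa_0\le9\lambda\kappa_0^3\mu\,\rmin^{3/2}e\le9\lambda Ke .
$$
Altogether $|I|\le54m\lambda Ke$. Thus the projection of $\scr D(\T-\T^*)$ onto any subspace of $\bb S_i$ has norm at most $54m\lambda Ke$. Summing squares over the $m$ orthogonal summands of \eqref{eq:proj} and using \eqref{eq:lambda}, we obtain $\|\scr P_{\bb T}\scr D(\T-\T^*)\|_F\le54m^{3/2}\lambda Ke\le0.001\,e$. \qed

\subsection{Proof of Lemma \ref{lem:sampling}}\label{app:B2}

Part (a) rests on a spectral norm bound for a sparse random tensor. Bounds of this kind, obtained by discretizing the test vectors, go back to \cite{FW95}. See \cite{YZ16} for their use in tensor completion and \cite{ZZ26} for sharp versions. Part (b) follows the standard argument of \cite{R11}.

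We use the matrix Bernstein inequality \cite[Theorem 1.4]{T12} in the following form. Let $\mbf S_1,\dots,\mbf S_n$ be i.i.d.\ symmetric $q\times q$ matrices with $\|\mbf S_t\|\le b$ and $\|\bb E\mbf S_t^2\|\le v$, and let $u>0$. Then, with probability at least $1-2q\exp(-u)$,
\begin{equation}\label{eq:bern}
\Big\|\sum_{t=1}^n(\mbf S_t-\bb E\mbf S_t)\Big\|\le\sqrt{2nvu}+\tfrac43bu .
\end{equation}
Let $\mcal N$ be the tensor with entries $\mcal N(x)=\#\{t:\omega_t=x\}-p$, so that $\langle\scr D\mcal A,\mcal B\rangle=p^{-1}\langle\mcal N,\mcal A\odot\mcal B\rangle$. We test $\mcal N$ against products of sign vectors, then against all rank-one tensors, and then against $\mcal A\odot\mcal B$.

\medskip
{\it Sign vectors.} Let $\mcal H=\mbf v_1\circ\cdots\circ\mbf v_m$ with nonzero $\mbf v_k\in\{0,\pm1\}^{d_k}$. Let $h=\prod_k\|\mbf v_k\|_2^2$ be the size of its support, and let $s$ be the largest support size of a $\mbf v_k$. For each $s$ there are at most $(2\bar d)^{ms}$ such tensors. For each of them, apply \eqref{eq:bern} to the scalars $\mcal H(\omega_t)$ with $u=s\tau$:
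$$
|\langle\mcal N,\mcal H\rangle|\le\sqrt{2ph\bar d\tau}+2s\tau .
$$
Apply \eqref{eq:bern} also to the indicator of each fiber, with $u=\tau$. Each fiber then contains at most $p\bar d+\sqrt{2p\bar d\tau}+\frac43\tau\le2p\bar d+2\tau$ samples, so the sum of $|\mcal N(x)|$ over it is at most $3p\bar d+2\tau$. The support of $\mcal H$ is covered by $h/s$ fibers, whence
$$
|\langle\mcal N,\mcal H\rangle|\le(h/s)(3p\bar d+2\tau).
$$
Combining the two bounds by $\min\{x+y,z\}\le x+\sqrt{yz}$ eliminates $s$:
\begin{equation}\label{eq:sign}
|\langle\mcal N,\mcal H\rangle|\le\sqrt{2ph\bar d\tau}+\sqrt{2h\tau(3p\bar d+2\tau)}\le4\Big(\sqrt{p\bar d\tau}+\tau\Big)\prod_k\|\mbf v_k\|_2 .
\end{equation}

{\it Rank-one tensors.} Let $\mbf w\in\bb R^d$ have sorted absolute entries $w_1\ge\dots\ge w_d$, and put $w_{d+1}=0$. Then $\mbf w=\sum_t(w_t-w_{t+1})\mbf v^{(t)}$, where $\mbf v^{(t)}$ carries the signs of $\mbf w$ on its $t$ largest entries and is zero elsewhere. Moreover,
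$$
\sum_t(w_t-w_{t+1})\|\mbf v^{(t)}\|_2\le\sum_tw_t\big(\sqrt t-\sqrt{t-1}\big)\le\sum_t\frac{w_t}{\sqrt t}\le\sqrt{1+\log d}\;\|\mbf w\|_2 .
$$
Expanding every factor in this way, \eqref{eq:sign} and the definition of $\lambda$ give, for all real vectors $\mbf w_k$,
\begin{equation}\label{eq:spectral}
p^{-1}|\langle\mcal N,\mbf w_1\circ\cdots\circ\mbf w_m\rangle|\le\lambda\sqrt{d^*}\prod_k\|\mbf w_k\|_2 .
\end{equation}

{\it Proof of (a).} We have $\mcal A\odot\mcal B=[F_1,\dots,F_m]$ with $F_k(a)=A_k(a)\otimes B_k(a)$. This tensor is the sum, over $\beta_1,\dots,\beta_{m-1}$, of the outer products of the vectors $F_k(\beta_{k-1},:,\beta_k)$, where $\beta_0=\beta_m=1$. Let $\mbf F_k$ be the matrix with entries $\|F_k(\beta,:,\beta')\|_2$. By \eqref{eq:spectral},
$$
|\langle\scr D\mcal A,\mcal B\rangle|\le\lambda\sqrt{d^*}\;\mbf F_1\mbf F_2\cdots\mbf F_m\le\lambda\sqrt{d^*}\prod_k\|\mbf F_k\|_F .
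$$
This is (a), since $\|\mbf F_k\|_F^2=\sum_a\|A_k(a)\|_F^2\|B_k(a)\|_F^2$.

\medskip
{\it Proof of (b).} Let $k\in[m-1]$. As $\underline\sigma=1$, a row of $\mbf U_k^*$ is no longer than the corresponding row of $(\T^*)^{\langle k\rangle}$. By \eqref{eq:target}, its squared norm is at most $\mu\rmin/(d_1\cdots d_k)$. Likewise, the squared row norms of $\mbf V_k^*$ are at most $\mu\rmin/(d_{k+1}\cdots d_m)$. The same bounds hold for $\mbf U_0^*=\mbf V_m^*=1$. So the rows $\mbf z_x^\top$ of the orthonormal basis matrix $\mbf U_{i-1}^*\otimes\mbf I_{d_i}\otimes\mbf V_i^*$ of $\bb S_i^*$ satisfy
$$
\|\mbf z_x\|_2^2\le b:=\mu^2\rmin^2\bar d/d^* .
$$
Let $\mbf S_t=\mbf z_{\omega_t}\mbf z_{\omega_t}^\top$. Then $\bb E\mbf S_t=\mbf I/d^*$, $\|\mbf S_t\|\le b$ and $\|\bb E\mbf S_t^2\|\le b/d^*$. In this basis, the form $\langle\scr D\,\cdot,\cdot\rangle$ on $\bb S_i^*$ has the matrix $p^{-1}\sum_t(\mbf S_t-\bb E\mbf S_t)$. By \eqref{eq:bern} with $u=\tau$, its norm is at most $\sqrt{2y}+\frac43y$, where
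$$
y=b\tau/p=\mu^2\rmin^2\,\bar d\tau/n\le(\lambda\mu\rmin/4)^2\le1 .
$$
The last step uses $\mu\rmin\le K$ and \eqref{eq:lambda}. So the norm is at most $3\sqrt y\le\lambda\mu\rmin$.

\medskip
{\it Failure probability.} We applied \eqref{eq:bern} to the tensors $\mcal H$, to at most $m\bar d^m$ fibers, and to $m$ subspaces of dimension at most $\bar d^m$. The probability that any application fails is at most
$$
\sum_{s\ge1}2(2\bar d)^{ms}\exp(-s\tau)+4m\bar d^m\exp(-\tau)\le3\bar d^{-3m}+4m\bar d^{-4m}\le\bar d^{-m},
$$
since $m,\bar d\ge2$. \qed

\begin{remark}
Inequality \eqref{eq:bern} remains valid for sampling without replacement \cite{GN10}. Hence Theorem \ref{thm:main} also holds when $\Omega$ is a uniformly random set of $n$ distinct indices.
\end{remark}

\end{document}
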